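# Penalty Maps and the Topology of Nondifferentiability in Augmented Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual method based on an augmented Lagrangian can lose the primal solution at a *kink*, that is, a point where the dual function is not differentiable. We describe the kinks globally, for equality constrained problems on weakly compact sets with constraints in a Hilbert space. For the sharp Lagrangian in a separable space, we show that the finite penalty maps are exactly the nonnegative solutions of an eikonal equation. When the constraint map has compact range, we also find all sets on which they can fail to be exact. We then determine the homotopy type of the set of kinks with dual value above any suboptimal level, for convex augmenting functions that are bounded on bounded sets and Fréchet differentiable off the origin. This set is contractible if the level is at least the ordinary Lagrangian bound. Otherwise it deformation retracts onto the corresponding kinks of the ordinary dual function. In finite dimensions the same holds in Čech cohomology for every finite convex augmenting function. Finally, we consider the sharp Lagrangian with finitely many constraints, and the deflected subgradient method with short Polyak-type steps chosen from an interval. For almost every right-hand side admitting a dual solution, all runs have primal convergence if and only if the ordinary Lagrangian already has a strict multiplier.

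**Keywords:** Augmented Lagrangians, Penalty map, Primal convergence, Hamilton–Jacobi equations, Singular sets, Nonconvex optimization.

**AMS Subject Classification:** 90C26; 90C46; 49M29; 49L25.

## 1. Introduction

Augmented Lagrangians close the duality gap of a nonconvex problem [18]. The optimal value can then be computed by maximizing a concave function $q(y,c)$ of a multiplier $y$ and a penalty parameter $c$. Each evaluation of $q$ produces a primal point, and one hopes that these points accumulate only at primal solutions. This property is called *primal convergence*. Gasimov's method [14], the prototype of the deflected subgradient method (DSG), finds the optimal value, but an example in [4] shows that it may lack primal convergence.

Building on [3, 7], Burachik, Iusem and Melo [6] explained this failure through the *penalty map* $E$, which assigns to $y$ the least $c$ such that $(y,c)$ is a dual solution. For augmenting functions that dominate the norm, they proved that $E$ is convex and 1-Lipschitz. For equality constraints they also proved that three properties of a convergent infinite run of DSG are equivalent: primal convergence, exactness of $E$ at the dual limit, and differentiability of $q$ there. Other work supplies step sizes and bundle methods that guarantee primal convergence [5, 8, 11], extends the penalty map to other Lagrangians [13], and studies the existence of dual solutions and the least exact penalty [12, 24].

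The criterion of [6] concerns a single point, which is known only after the run. To our knowledge, the following global questions have remained open.

(i) Which functions are penalty maps, and on which sets can they fail to be exact?

(ii) What is the shape of the set where $q$ is not differentiable, and can the augmenting function change it?

(iii) For which problems does primal convergence hold from every starting point?

We study these questions for the equality constrained problems of [6, Section 6].

Theorem 3.3 answers (i) for the sharp Lagrangian in a separable Hilbert space. The finite penalty maps are the nonnegative 1-Lipschitz functions that can increase at unit rate from every point where they are positive. If the constraint map has compact range, the set of non-exactness consists of the points having a subgradient in a set $U$ of unit vectors. The set $U$ can be any countable union of compact sets.

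Theorem 4.3, our main result, answers (ii). Let the augmenting function be convex, bounded on bounded sets and Fréchet differentiable off the origin, as it is for the sharp and quadratic Lagrangians. Fix $\lambda$ below the optimal value, and consider the kinks of $q$ at which $q>\lambda$. If $\lambda$ is at least the ordinary Lagrangian bound, they form a nonempty contractible set. Otherwise they deformation retract onto the kinks of the ordinary dual function above $\lambda$. Thus their homotopy type does not depend on the augmenting function. No smoothness of the data and no dual solution are required. In finite dimensions we obtain the cohomological form of this statement for all finite convex augmenting functions. The retraction statement fails, for some problem, for every nonconvex one.

Theorems 3.5 and 5.3 answer (iii) for the sharp Lagrangian, a constraint map with compact range, and DSG with short Polyak-type steps chosen from an interval. All runs have primal convergence exactly when $E$ is exact everywhere. With finitely many constraints, and for almost every right-hand side admitting a dual solution, this happens only if the ordinary Lagrangian already solves the problem. For such right-hand sides, an ordinary duality gap always produces an open set of starting points from which Gasimov's method fails.

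Several ideas come from Hamilton–Jacobi theory, since $q$ is given by Hopf's formula [16] with the augmenting function as Hamiltonian. The homotopy type of singular sets was found for distance functions in [1, 17], and studied for Tonelli Hamiltonians on finite-dimensional manifolds in [10]. We take from [9, 10] the idea of moving singularities by a Lax–Oleinik minimization. For the quadratic Lagrangian in finite dimensions, the case $\lambda=-\infty$ of our theorem is close to those results.

The sharp Lagrangian is not covered by them. Its Hamiltonian is neither smooth nor strictly convex, and the minimizer need not be unique. We restore uniqueness by a regularization whose size is tied to a local duality gap. This also works in Hilbert spaces and within each superlevel set of $q$.

Section 2 fixes the setting. Section 3 classifies penalty maps and their sets of non-exactness. Section 4 determines the topology of the kinks, and Section 5 treats DSG.

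## 2. Preliminaries

Let $X$ be a reflexive Banach space and $H\ne\{0\}$ a real Hilbert space. Consider the problem

$$\text{minimize } \psi(x)\quad\text{subject to } x\in K,\ h(x)=0. \tag{1}$$

Here $K\subset X$ is weakly compact, $\psi:K\to\mathbb R$ is weakly lower semicontinuous (w-lsc), and $h:K\to H$ is weak-to-weak continuous. We assume that (1) is feasible and denote its value by $M$. Put

$$Z:=h(K),\qquad p(z):=\min\{\psi(x)-M: x\in K,\ h(x)=z\}.$$

The set $Z=\operatorname{dom}p$ is weakly compact. The function $p$ is w-lsc and bounded below, and $p(0)=0$. The word "compact" alone refers to the norm topology, so $Z$ is compact whenever $\dim H<\infty$. We write $\hat z:=z/\|z\|$ for $z\neq0$, and $f^*$ for the Fenchel conjugate of $f$.

**Definition 2.1:** An *augmenting function* is a continuous, w-lsc function $\sigma:H\to\mathbb R_+$ that is bounded on bounded sets and vanishes exactly at $0$. The associated dual function is

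$$q(y,c):=\min_{x\in K}\{\psi(x)-\langle y,h(x)\rangle+c\sigma(h(x))\},\qquad (y,c)\in H\times\mathbb R_+ .$$

The choice $\sigma=\|\cdot\|$ gives the *sharp Lagrangian*.

It is convenient to work with $u:=M-q$. Thus

$$u(y,c)=\max_{z\in Z}\Lambda_z(y,c),\qquad \Lambda_z(y,c):=\langle y,z\rangle-c\sigma(z)-p(z). \tag{2}$$

Let $P(y,c)$ be the nonempty set of maximizers in (2). Its elements are the residuals $h(x)$ of the minimizers of the augmented Lagrangian.

**Proposition 2.2:**

*(a) The function $u$ is nonnegative, convex, Lipschitz, and nonincreasing in $c$.*

*(b) We have $\partial_yu(y,c)=\overline{\operatorname{co}}\,P(y,c)$. If $c>0$, then $\partial u(y,c)=\overline{\operatorname{co}}\{(z,-\sigma(z)):z\in P(y,c)\}$.*

*(c) Let $f:H\to\mathbb R\cup\{+\infty\}$ be w-lsc and bounded below, with bounded domain containing $0$. Then $(f+t\sigma)^*(y)\to-f(0)$ as $t\to\infty$, for every $y$.*

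**Proof:** Item (a) follows from (2). Item (b) is the subdifferential formula for a maximum of continuous affine functions depending upper semicontinuously on an index in a compact space [23, Theorem 2.4.18].

For (c), let $z_t$ attain the supremum defining $(f+t\sigma)^*(y)$. This supremum is at least $-f(0)$, so $t\sigma(z_t)$ is bounded. Since $\sigma$ is w-lsc and vanishes only at $0$, we get $z_t\rightharpoonup0$. Hence the upper limit of the supremum is at most $-\liminf f(z_t)\le-f(0)$. □

By (c), $\inf u=0$. The dual solution set is therefore $D_*=\{u=0\}$, and the penalty map of [6] is

$$E(y):=\inf\{c\ge0:u(y,c)=0\}.$$

**Definition 2.3:** A point $(y,c)\in H\times\mathbb R_+$ is a *kink* if $P(y,c)$ has more than one element. The set of kinks is denoted by $\Sigma$. The *failure set* is

$$N:=\{y\in\operatorname{dom}E:(y,E(y))\in\Sigma\}.$$

By Proposition 2.2(b), $(y,c)$ is a kink exactly when $q(\cdot,c)$ is not Gâteaux differentiable at $y$. For $c>0$ this is equivalent to nondifferentiability of $q$ at $(y,c)$. Since $0\in P(y,E(y))$, we have $y\in N$ exactly when the augmented Lagrangian at $(y,E(y))$ has an infeasible minimizer. So $N$ is the set where $E$ is not exact in the sense of [6].

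The *ordinary duality gap* is

$$\Delta:=M-\sup_y q(y,0)=\inf_yu(y,0)=-p^{**}(0).$$

We call $y$ a *Lagrange multiplier* if $u(y,0)=0$, and a *strict* one if $P(y,0)=\{0\}$.

## 3. The Classification of Penalty Maps

In this section $\sigma=\|\cdot\|$. For $z\in Z\setminus\{0\}$ put $\ell_z(y):=\langle y,\hat z\rangle-p(z)/\|z\|$. It follows from (2) that

$$E(y)=\max\Big\{0,\sup_{z\in Z\setminus\{0\}}\ell_z(y)\Big\}. \tag{3}$$

Moreover, if $E(y)<\infty$ and $z\in Z\setminus\{0\}$, then

$$z\in P(y,E(y))\iff \ell_z(y)=E(y). \tag{4}$$

### 3.1. *Eikonal functions*

**Definition 3.1:** A function $E:H\to\mathbb R_+$ is *eikonal* if it is 1-Lipschitz and

$$\sup_{\|w-y\|\le t}E(w)=E(y)+t\qquad\text{whenever } E(y)>0,\ t>0. \tag{5}$$

Convexity is not assumed, but it follows from the next lemma. The proof is the classical construction of Busemann functions, and is related to Vlasov's work on almost convex sets [21].

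**Lemma 3.2:** *For $E:H\to\mathbb R_+$ the following are equivalent.*

*(a) $E$ is eikonal.*

*(b) $E$ is the supremum of $0$ and a family of affine functions with gradients of norm one.*

*If $\dim H<\infty$, they are also equivalent to:*

*(c) $E$ is convex and $\|\nabla E\|=1$ almost everywhere on $\{E>0\}$.*

**Proof:** Assume (b). Then $E$ is 1-Lipschitz. If $E(y)>0$, choose a member of the family that nearly attains $E(y)$ and move along its gradient. This gives (5).

Assume (a). Fix a point where $E>0$, which we may take to be $y_0=0$, and fix $\varepsilon\in(0,1)$. By (5) there are points $y_k$ with

$$\|y_{k+1}-y_k\|\le1,\qquad E(y_{k+1})\ge E(y_k)+1-\varepsilon2^{-k-1}.$$

Then $E(y_k)\ge E(0)+k-\varepsilon$, and so $r_k:=\|y_k\|\in[k-\varepsilon,k]$. For $1\le j<k$ we have $\|y_k-y_j\|\le k-j\le r_k-r_j+\varepsilon$. Consequently

$$r_jr_k\|\hat y_k-\hat y_j\|^2=\|y_k-y_j\|^2-(r_k-r_j)^2\le3r_k .$$

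Thus $\hat y_k$ converges to a unit vector $v$. For every $w\in H$,

$$E(w)\ge E(y_k)-\|y_k-w\|\ge E(0)-\varepsilon+r_k-\|r_k\hat y_k-w\|\longrightarrow E(0)-\varepsilon+\langle v,w\rangle .$$

This affine minorant is within $\varepsilon$ of $E$ at the chosen point, which proves (b).

In finite dimensions, (a) and (b) give (c). Conversely, under (c), take the supremum of $0$ and the tangent planes with unit gradient. It is a 1-Lipschitz minorant of $E$ that agrees with $E$ on a dense set, so it equals $E$. □

Suppose that $E$ is eikonal and $v\in\partial E(y)$ has norm one. Then $E$ lies between $E(y)+\langle v,\cdot-y\rangle$ and $E(y)+\|\cdot-y\|$. Hence, for all $t>0$,

$$E(y+tv)=E(y)+t,\quad\text{and $E$ has Fréchet gradient $v$ at } y+tv. \tag{6}$$

### 3.2. *Penalty maps and their failure sets*

For a set $U$ of unit vectors, put $N(E,U):=\{y:\partial E(y)\cap U\ne\emptyset\}$.

**Theorem 3.3:** *Let $\sigma=\|\cdot\|$.*

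*(a) If $D_*\neq\emptyset$, then $E$ is eikonal and $N=N(E,U)$ for a set $U$ of unit vectors. If $Z$ is compact, $U$ can be taken to be a countable union of compact sets.*

*(b) Conversely, let $H$ be separable, let $E$ be eikonal, and let $U$ be a countable union of compact sets of unit vectors. Then there is a problem (1), with $K\subset H\times\mathbb R$ compact and $\psi,h$ linear, whose penalty map is $E$ and whose failure set is $N(E,U)$.*

**Proof:** (a) By (3), $E$ is finite everywhere if it is finite at one point. It is then eikonal by Lemma 3.2. Define

$$U:=\{\hat z: z\in Z\setminus\{0\},\ \ell_z(y)=E(y)\text{ for some }y\}.$$

If the minorant $\ell_z$ touches $E$ somewhere, then $p(z)/\|z\|=E^*(\hat z)$. It therefore touches $E$ precisely at the points $y$ with $\hat z\in\partial E(y)$. By (4), $N=N(E,U)$.

Suppose that $Z$ is compact. Let $Z_n$ be the set of $z\in Z$ such that $\|z\|\ge1/n$ and $\ell_z(y)=E(y)$ for some $y$ with $\|y\|\le n$. Take $z_k\in Z_n$ converging to $z$, with associated points $y_k$. We may assume $y_k\rightharpoonup y$. Then

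$$\ell_z(y)\ge\limsup_k\ell_{z_k}(y_k)\ge\liminf_k E(y_k)\ge E(y).$$

So $Z_n$ is compact, and $U$ is the union of the compact sets $\{\hat z:z\in Z_n\}$.

(b) If $E\equiv0$, take $K=\{(0,0)\}$. Otherwise, write $U\cap\operatorname{dom}E^*=\bigcup_nU_n$, where $U_n$ is compact and $E^*\le n$ on $U_n$. This is possible because $E^*$ is lower semicontinuous. Note also that $E^*\ge-E(0)$.

Apply Lemma 3.2(b) at the points of a countable dense subset of $\{E>0\}$. This yields unit vectors $v_n\in\operatorname{dom}E^*$ such that

$$E=\max\big\{0,\ \sup_n(\langle\cdot,v_n\rangle-E^*(v_n))\big\}.$$

We list them so that each occurs infinitely often. The sets

$$K_n:=\{(v,t):v\in U_n,\ E^*(v)\le t\le n\}\cup\{(v_n,E^*(v_n)+1/n)\}$$

are compact. Choose $r_n>0$ so small that $r_nK_n$ lies in the ball of radius $1/n$ about the origin. Then $K:=\{(0,0)\}\cup\bigcup_nr_nK_n$ is compact.

Let $\psi(z,t):=t$ and $h(z,t):=z$. The origin is the only feasible point, so $M=0$. By (3), the penalty map is the supremum of $0$ and the functions $\langle\cdot,v\rangle-t$ with $(v,t)\in\bigcup_nK_n$. All of them are minorants of $E$, and the choice of the $v_n$ shows that the supremum is $E$.

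Such a function touches $E$ at $y$ if and only if $t=E^*(v)$ and $v\in\partial E(y)$. The vectors $v$ that occur with $t=E^*(v)$ are exactly those of $U\cap\operatorname{dom}E^*$. Hence the failure set is $N(E,U)$. □

**Remark 1:** By (6), the failure set is a union of closed rays, so it is either empty or unbounded. Every eikonal function on $\mathbb R^m$ is the penalty map of a problem for which it is exact everywhere (take $U=\emptyset$). It is also the penalty map of a problem for which it is exact nowhere on $\{E>0\}$ (take the whole sphere).

### 3.3. *Regular problems*

For most right-hand sides the failure set has an explicit form.

**Definition 3.4:** Problem (1) is *regular*, with marginal price $y^*\in H$, if the function $r(z):=(\langle y^*,z\rangle-p(z))/\|z\|$ on $Z\setminus\{0\}$ satisfies:

(R1) $\limsup_{z\to0}r(z)\le0$;

(R2) for each unit vector $v$ there are $z_k\to0$ with $\hat z_k\to v$ and $r(z_k)\to0$.

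Regularity holds if $p$ is Fréchet differentiable at $0$. This is the case for a finite-dimensional $C^1$ problem whose solution is unique, is interior to $K$, and has linearly independent constraint gradients. Then $y^*$ is the Karush–Kuhn–Tucker multiplier (see [15]).

**Theorem 3.5:** *Let $\sigma=\|\cdot\|$.*

*(a) Let $H=\mathbb R^m$. For almost every $b$ such that the problem with constraint $h(x)-b=0$ is feasible and has a dual solution, that problem is regular.*

*(b) If (1) is regular, then $D_*\neq\emptyset$ and*

$$N=\bigcup_{z\in Z\setminus\{0\}}\{y:\ \|y-y^*\|\le\langle y-y^*,\hat z\rangle+r(z)\}. \tag{7}$$

*Thus $N$ is empty if and only if there is a strict Lagrange multiplier, and otherwise it is star-shaped about $y^*$. If there is no Lagrange multiplier, the interior of $N$ is unbounded and contains $y^*$.*

**Proof:** (a) We follow the usual proof of Stepanov's theorem. Let $V(b)$ be the optimal value for the right-hand side $b$, and let

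$$V_n(b):=\inf_{b'}\{V(b')+n\|b-b'\|\}.$$

Then $V_n\le V$, and $V_n$ is Lipschitz. By (3), the right-hand sides in the statement form the union of the closed sets $B_n:=\{V=V_n\}$. Almost every $b\in B_n$ is a density point of $B_n$ at which $V_n$ is differentiable. Take $y^*:=\nabla V_n(b)$. Condition (R1) follows from $V\ge V_n$. Condition (R2) follows by approaching $b$ within $B_n$, which is possible with any limiting direction.

(b) Condition (R1), with the boundedness of $Z$ and the lower bound on $p$, shows that $r$ is bounded above. Hence $E(y^*)<\infty$. We have $\ell_z(y)=\langle y-y^*,\hat z\rangle+r(z)$, so (R2) gives $E(y)\ge\|y-y^*\|$. Together with (4), this proves the inclusion $\subset$ in (7).

Conversely, suppose that $\ell_z(y)\ge\|y-y^*\|$ for some $z$. If $E(y)=\|y-y^*\|$, then $y\in N$ by (4). If $E(y)>\|y-y^*\|$, take $z_k$ with $\ell_{z_k}(y)\to E(y)$. By (R1) we may assume that $\|z_k\|\to\rho>0$ and $z_k\rightharpoonup z'$. Then

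$$\langle y,z'\rangle-p(z')\ge\lim_k\|z_k\|\,\ell_{z_k}(y)=\rho E(y)>0 .$$

So $z'\ne0$. Since $\|z'\|\le\rho$, we get $\ell_{z'}(y)=E(y)$, and $y\in N$.

The set indexed by $z$ in (7) is empty if $r(z)<0$. It is convex and contains $y^*$ if $r(z)\ge0$. If $r(z)>0$, it contains the ball of radius $r(z)/2$ about every point of $y^*+\mathbb R_+\hat z$. Finally, since $E(y)\ge\|y-y^*\|$, the only possible Lagrange multiplier is $y^*$. It is one exactly when $r\le0$, and a strict one exactly when $r<0$. The remaining assertions follow. □

**Example 3.6** Let $K=[-1,1]$, $h(x)=x$ and $\psi(x)=x^2-2x^3$. Then $y^*=0$ and $r(z)=|z|(2z-1)$. Hence $E(y)=\max\{-y,\,y+1\}$ and $N=[-1/2,\infty)$. Exactness fails both at the Karush–Kuhn–Tucker multiplier and at the multiplier requiring the least penalty.

## 4. The Topology of the Kinks

Fix $\mu\in(0,\infty]$ and put

$$\Sigma^\mu:=\{(y,c)\in\Sigma: q(y,c)>M-\mu\},\qquad \Sigma^\mu_0:=\Sigma^\mu\cap(H\times\{0\}).$$

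Both sets carry the norm topology. The second consists of kinks of the ordinary dual function and does not depend on $\sigma$.

### 4.1. *Lowering the penalty parameter*

In this subsection $\sigma$ is convex. It is then $L$-Lipschitz, for some $L$, on an open ball containing $Z$. Its infimal convolution with $L\|\cdot\|$ is an augmenting function that agrees with $\sigma$ on that ball. We may therefore assume that $\sigma$ is $L$-Lipschitz on $H$. This changes neither $u$, nor $P$, nor the differentiability of $\sigma$ at points of $Z$.

For $t\ge0$, the function $(t\sigma)^*$ is nonnegative, and it is infinite outside the ball of radius $Lt$. For $y\in H$ and $b,t\ge0$ define

$$J_{y,b,t}(a):=u(y-a,b)+(t\sigma)^*(a),$$

$$\phi(y,b,t):=\min_{a\in H}J_{y,b,t}(a),\qquad \delta(y,b,t):=\phi(y,b,t)-u(y,b+t).$$

Since $u(\cdot,b)=(p+b\sigma)^*$, Fenchel's theorem shows that the minimum is attained and that

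$$\phi(y,b,t)=\big((p+b\sigma)^{**}+t\sigma\big)^*(y). \tag{8}$$

So $\delta$ is the dual value lost by convexifying the problem at penalty $b$ before adding the remaining penalty $t$.

We will repeatedly use the following identity, valid for $z\in Z$:

$$J_{y,b,t}(a)-\Lambda_z(y,b+t)=\big[u(y-a,b)-\Lambda_z(y-a,b)\big]+\big[(t\sigma)^*(a)+t\sigma(z)-\langle a,z\rangle\big]. \tag{9}$$

Both brackets are nonnegative.

**Lemma 4.1:** *The function $\phi$ is convex, Lipschitz, and nonincreasing in $t$. Moreover,*

$$\delta\ge0,\qquad\delta(y,b,0)=0,\qquad\phi(y,0,t)\ge\Delta,\qquad\lim_{t\to\infty}\phi(y,b,t)\le\Delta .$$

**Proof:** The function $J$ is jointly convex in $(y,b,t,a)$, so $\phi$ is convex. The definition shows that $\phi$ is Lipschitz in $(y,b)$. Formula (8) shows that it is Lipschitz and nonincreasing in $t$.

Identity (9) with $z\in P(y,b+t)$ gives $\delta\ge0$. For $t=0$ only $a=0$ is admissible, so $\delta=0$. Next, $J_{y,0,t}(a)\ge u(y-a,0)\ge\Delta$. Finally, $\phi(y,b,t)\le\phi(y,0,t)=(p^{**}+t\sigma)^*(y)$, which tends to $\Delta$ by Proposition 2.2(c). □

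Let $T$ be the set of triples $(y,b,t)$ such that

$$\phi(y,b,t)<\mu,\qquad\text{and either }\ \delta(y,b,t)>0\ \text{ or }\ (y,b+t)\in\Sigma .$$

On $T$ define

$$\varepsilon:=\frac{\min\{\delta,\ \mu-\phi\}}{1+L^2t^2},\qquad R(y,b,t):=\Big\{(y-a,b):\ a\text{ minimizes } J_{y,b,t}+\tfrac\varepsilon2\|\cdot\|^2\Big\}.$$

The values of $R$ are nonempty, convex and weakly compact, and $R(y,b,0)=\{(y,b)\}$.

**Lemma 4.2:**

*(a) All values of $R$ are contained in $\Sigma^\mu$.*

*(b) $R$ is single-valued and continuous on the part of $T$ where $\delta>0$.*

*(c) If $\sigma$ is Fréchet differentiable at each point of $Z\setminus\{0\}$, then $R$ is single-valued and continuous on $T$.*

*(d) If $\dim H<\infty$, then $R$ is upper semicontinuous on $T$.*

**Proof:** (a) Let $(y-a,b)\in R(y,b,t)$. Compare $a$ with a minimizer of $J_{y,b,t}$, which has norm at most $Lt$. This gives

$$u(y-a,b)\le J_{y,b,t}(a)\le\phi+\tfrac12\min\{\delta,\mu-\phi\}<\mu. \tag{10}$$

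It remains to show that $(y-a,b)$ is a kink.

Suppose first that $\delta=0$. For each $z\in P(y,b+t)$ the left side of (9) vanishes, and hence so does the first bracket. Thus $P(y,b+t)\subset P(y-a,b)$. The smaller set has at least two elements by the definition of $T$.

Suppose now that $\delta>0$, and assume for a contradiction that $P(y-a,b)=\{z\}$. Proposition 2.2(b) and the optimality condition for $a$ give $z-\varepsilon a\in\partial(t\sigma)^*(a)$. Equivalently,

$$(t\sigma)^*(a)=\langle a,z-\varepsilon a\rangle-t\sigma(z-\varepsilon a).$$

For this $z$ the first bracket in (9) is zero. The second equals

$$t\sigma(z)-t\sigma(z-\varepsilon a)-\varepsilon\|a\|^2\le\varepsilon L^2t^2<\delta .$$

Therefore

$$\phi\le J_{y,b,t}(a)<\Lambda_z(y,b+t)+\delta\le u(y,b+t)+\delta=\phi,$$

which is impossible.

(b) Here $t>0$ and $\varepsilon>0$. Write $a=tv$. Then $v$ minimizes $\sigma^*+G$ over the ball of radius $L$, where

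$$G(v):=t^{-1}u(y-tv,b)+\tfrac{\varepsilon t}{2}\|v\|^2 .$$

The objective is strongly convex with modulus $\varepsilon t$, so $v$ is unique. If $G'$ and $v'$ correspond to a nearby triple, then

$$\tfrac{\varepsilon t}{2}\|v-v'\|^2\le2\sup_{\|w\|\le L}|G(w)-G'(w)|.$$

The right side tends to zero as the triples approach each other.

(c) By (b), we need only consider a triple $(y,b,t)\in T$ with $\delta=0$. Let $(y_n,b_n,t_n)\in T$ converge to it, and let $(y_n-a_n,b_n)\in R(y_n,b_n,t_n)$. By (10) and the continuity of $\phi$ and $\delta$,

$$J_{y_n,b_n,t_n}(a_n)\to\phi(y,b,t)=u(y,b+t). \tag{11}$$

Since $(y,b+t)$ is a kink, $P(y,b+t)$ contains some $z\ne0$. Applying (9) with this $z$, we obtain

$$\eta_n:=(t_n\sigma)^*(a_n)+t_n\sigma(z)-\langle a_n,z\rangle\to0 .$$

For $s>0$ and every unit vector $v$, the definition of the conjugate gives

$$s\langle a_n,v\rangle\le t_n\big(\sigma(z+sv)-\sigma(z)\big)+\eta_n .$$

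Hence $\|a_n-t_n\nabla\sigma(z)\|\le t_n\omega(s)+\eta_n/s$, where $\omega(s)\to0$ as $s\to0$ by Fréchet differentiability. It follows that $a_n\to t\nabla\sigma(z)$. Applied to constant sequences, this shows that $R(y,b,t)$ is a single point. Applied to general sequences, it gives continuity.

(d) Again we need only consider $\delta=0$. The sequence $a_n$ above is bounded, and $J$ is jointly lower semicontinuous. By (11), every accumulation point of $a_n$ minimizes $J_{y,b,t}$. Since $\varepsilon=0$ at $(y,b,t)$, this proves upper semicontinuity. □

### 4.2. *The homotopy type*

Cohomology below is Čech cohomology with integer coefficients.

**Theorem 4.3:** *Let $\sigma$ be an augmenting function and $\mu\in(0,\infty]$.*

*(a) Suppose that $\sigma$ is convex and Fréchet differentiable off the origin. If $\mu\le\Delta$, then $\Sigma^\mu$ is nonempty and contractible. If $\mu>\Delta$, then $\Sigma^\mu_0$ is a strong deformation retract of $\Sigma^\mu$.*

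*(b) Suppose that $\sigma$ is convex and $\dim H<\infty$. If $\mu\le\Delta$, then $\Sigma^\mu$ has the cohomology of a point, and in particular it is nonempty and connected. If $\mu>\Delta$, then the inclusion $\Sigma_0^\mu\subset\Sigma^\mu$ induces an isomorphism in cohomology.*

*(c) If $\sigma$ is not convex, there is a problem (1) with $\Delta=0$ such that $\Sigma_0^\infty=\emptyset$ and $\Sigma^\infty\ne\emptyset$.*

**Proof:** For convex $\sigma$ we construct a homotopy $F$ with values in $\Sigma^\mu$. We write $w=(y,c)$.

*Case 1: $\mu\le\Delta$.* The set $W:=\{u<\mu\}$ is convex, and it is nonempty because $\inf u=0$. For $w\in W$ consider

$$g(t):=\phi(y,c-t,t),\qquad 0\le t\le c .$$

By Lemma 4.1, $g$ is convex and continuous, $g\ge g(0)=u(w)$, and $g(c)\ge\Delta\ge\mu$. So $g$ is nondecreasing, and there is exactly one $\tau(w)\in(0,c)$ with

$$g(\tau(w))=\tfrac12(u(w)+\mu).$$

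If $w_n\to w$ in $W$, every accumulation point of the bounded sequence $\tau(w_n)$ solves this equation. Hence $\tau$ is continuous. Put

$$F(w,s):=R\big(y,\ c-s\tau(w),\ s\tau(w)\big).$$

For $w\in\Sigma^\mu$ and $s\in[0,1]$ the argument of $R$ lies in $T$, and $F(w,0)=\{w\}$. For $s=1$ we have $\delta=(\mu-u(w))/2>0$, so the argument lies in $T$ for *every* $w\in W$.

By Lemma 4.2(a) and (b), $F(\cdot,1)$ is a continuous map from $W$ into $\Sigma^\mu$. In particular $\Sigma^\mu\neq\emptyset$. Thus $F$ joins the identity of $\Sigma^\mu$ to a map that factors through the convex set $W$.

*Case 2: $\mu>\Delta$.* If $\mu=\infty$, put $t_1\equiv0$. If $\mu<\infty$, define for $w\in\Sigma^\mu$ and $b\ge0$

$$\nu(w):=\tfrac12\big(\mu+\max\{u(w),\Delta\}\big),\qquad t_1(w,b):=\min\{t\ge0:\phi(y,b,t)\le\nu(w)\}.$$

By Lemma 4.1, $\phi(y,b,\cdot)$ is convex and nonincreasing, with limit strictly below $\nu(w)$. It is therefore greater than $\nu(w)$ for $t<t_1$ and smaller than $\nu(w)$ for $t>t_1$. These strict inequalities persist under perturbation, so $t_1$ is continuous. Put

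$$F(w,s):=R(y,b,t),\qquad b:=(1-s)c,\qquad t:=\max\{sc,\ t_1(w,b)\}.$$

We check that $(y,b,t)\in T$. The choice of $t$ gives $\phi(y,b,t)<\mu$. If $t=sc$, then $(y,b+t)=w\in\Sigma$. If $t>sc$, then $t=t_1>0$ and $b+t>c$, so

$$\phi(y,b,t)=\nu(w)>u(w)\ge u(y,b+t).$$

This means that $\delta>0$.

If $s=0$ or $c=0$, then $t=0$ and $F(w,s)=\{w\}$. Moreover $F(w,1)\subset\Sigma_0^\mu$. Thus $F$ joins the identity of $\Sigma^\mu$ to a map into $\Sigma^\mu_0$, and it fixes $\Sigma^\mu_0$ throughout.

*Proof of (a).* By Lemma 4.2(c), $F$ is single-valued and continuous in both cases. This gives (a).

*Proof of (b).* By Lemma 4.2(d), $F$ is upper semicontinuous with nonempty compact convex values. For such a map between metric spaces, the projection from its graph onto its domain is a closed surjection with compact convex fibers. By the Vietoris–Begle theorem [19, Theorem 6.9.15], this projection induces an isomorphism in cohomology. Composing its inverse with the homomorphism induced by the other projection defines an induced homomorphism for the set-valued map. This construction is compatible with restriction and with inclusion of the target. It is therefore invariant under homotopies of the same kind.

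In Case 1, the identity on the cohomology of $\Sigma^\mu$ thus factors through the cohomology of $W$. In Case 2, the homomorphism induced by $F(\cdot,1)$ is a two-sided inverse of the one induced by the inclusion. This proves (b).

*Proof of (c).* Since $\sigma$ is continuous and not convex, there are $z_1,z_2$ with midpoint $z_0$ such that $2\sigma(z_0)>\sigma(z_1)+\sigma(z_2)$. Let $K\subset H$ be a closed ball centered at $0$ with these points in its interior. Let $h(x)=x$ and $\psi(x)=\|x\|^2$.

Strict convexity gives $\Delta=0$ and $\Sigma_0^\infty=\emptyset$. For large $c$, the function $f:=p+c\sigma$ satisfies $f^{**}(z_0)<f(z_0)$. As $f^{**}$ is bounded above near $z_0$, it has a subgradient $y$ there. Then $z_0\in\partial_yu(y,c)$ but $z_0\notin P(y,c)$. By Proposition 2.2(b), $(y,c)$ is a kink. □

**Remark 2:** Under (a) or (b), the set $\{q>M-\mu\}$ is free of kinks if and only if the ordinary dual function exceeds $M-\mu$ somewhere and is differentiable wherever it does. Under (a) with $\Delta>0$, any two non-exact dual solutions are joined by a path of kinks whose dual values stay within any prescribed tolerance of $M$.

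### 4.3. *Kinks on the graph of the penalty map*

We return to $\sigma=\|\cdot\|$. The contractibility in Theorem 4.3 does not extend to the optimal level itself.

**Example 4.4** Let $H=\mathbb R^m$ with $m\ge2$, let $\|e\|=1$, and let $E(y):=\max\{\|y\|,\,1+\langle e,y\rangle\}$. Let $U$ be a countable union of compact sets of unit vectors different from $e$. Theorem 3.3 gives a problem with penalty map $E$ and

$$N=\{tv: v\in U,\ t\ge(1-\langle e,v\rangle)^{-1}\}.$$

This set is homeomorphic to $U\times\mathbb R_+$.

Since $E$ is coercive, (3) shows that $Z$ lies in no closed half-space through the origin. Hence $u(\cdot,0)$ attains its minimum, which is positive because $E>0$. So, even when $\Delta>0$, the failure set can have the homotopy type of any countable union of compact subsets of $\mathbb R^{m-1}$.

Contractibility is restored if the kinks of $E$ are added to $N$. For these kinks alone, in finite dimensions, it is essentially the contractibility of the initial singularity of a regular domain in Minkowski space [2]. Resolvents were used in a similar way for metric projections in [20, 22].

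**Proposition 4.5:** *Let $\sigma=\|\cdot\|$. Suppose that $D_*\neq\emptyset$ and that there is no Lagrange multiplier. Let $S$ be the union of $N$ and the set where $E$ is not Fréchet differentiable. Then $S$ is nonempty and contractible.*

**Proof:** The hypotheses give $0<E<\infty$ on $H$. Write $N=N(E,U)$ as in Theorem 3.3. The resolvent $y_t:=(I+t\partial E)^{-1}y$ is continuous in $(y,t)\in H\times\mathbb R_+$. For $t>0$ put $v:=(y-y_t)/t\in\partial E(y_t)$.

If $\|v\|<1$, then $y_t\in S$, because by (5) a Fréchet gradient of $E$ has norm one. If $\|v\|=1$, then (6) shows that $E(y)=E(y_t)+t$ and that $E$ has Fréchet gradient $v$ at $y$. In this case $y\in S$ forces $v\in U$, and hence $y_t\in N$.

So the resolvent preserves $S$. For $t=E(y)$ the case $\|v\|=1$ is impossible, since it would give $E(y_t)=0$. Therefore $(y,s)\mapsto y_{sE(y)}$, $0\le s\le1$, joins the identity of $S$ to a map that extends continuously from $H$ into $S$. □

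## 5. Application to Deflected Subgradient Methods

In this section $\sigma=\|\cdot\|$, $Z$ is compact and $D_*\neq\emptyset$. Fix $\alpha>0$ and put $\theta:=1/(1+\alpha)$.

Given $(y_k,c_k)$, DSG computes a minimizer $x_k$ of the augmented Lagrangian, with residual $z_k\in P(y_k,c_k)$. It stops if $z_k=0$. Otherwise it chooses $s_k>0$ and sets

$$y_{k+1}:=y_k-s_kz_k,\qquad c_{k+1}:=c_k+(1+\alpha)s_k\|z_k\| . \tag{12}$$

We write $u_k:=u(y_k,c_k)$. The next lemma is a quantitative form of [6, Proposition 5.2 and Theorem 6.1].

**Lemma 5.1:** *Suppose that an infinite run converges to $(\bar y,\bar c)$ with $\bar c=E(\bar y)$. If $\bar y\notin N$, every weak accumulation point of $\{x_k\}$ solves (1). If $\bar y\in N$, then $\inf_k\|z_k\|>0$ and no weak accumulation point of $\{x_k\}$ is feasible.*

**Proof:** Put $d_k:=\bar c-c_k>0$. By (12), $\|y_k-\bar y\|\le\theta d_k$. For $\bar z\in P(\bar y,\bar c)$, comparison of $\Lambda_{\bar z}$ and $\Lambda_{z_k}$ at the two dual points gives

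$$\langle y_k-\bar y,\bar z\rangle+d_k\|\bar z\|\le u_k\le(1+\theta)d_k\|z_k\| . \tag{13}$$

Hence $(1+\theta)\|z_k\|\ge(1-\theta)\|\bar z\|$. Since the weak and norm topologies agree on $Z$, this settles the case $\bar y\in N$.

All accumulation points of $\{z_k\}$ belong to $P(\bar y,\bar c)$. So $\bar y\notin N$ implies $z_k\to0$. Also $\psi(x_k)-M\le\langle y_k,z_k\rangle\to0$, and the conclusion follows. □

We now show that every point of the graph of $E$ with positive height is a dual limit, even of a run started with zero penalty.

**Theorem 5.2:** *Let $\bar c:=E(\bar y)>0$, and let $0\le c_0<c_1<\cdots$ converge to $\bar c$. Then there is an infinite run of DSG with these penalty parameters such that $y_k\to\bar y$ and $u_k>0$ for all $k$.*

**Proof:** Put $d_k:=\bar c-c_k$ and $\rho_k:=\theta(c_{k+1}-c_k)$. Since $c_k+\theta d_k<E(\bar y)$, the number $\eta_k:=u(\bar y,c_k+\theta d_k)$ is positive.

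We first construct one step backwards. Given $y_{k+1}$ with $\|y_{k+1}-\bar y\|\le\theta d_{k+1}$, let $z_k$ maximize

$$z\mapsto\langle y_{k+1},z\rangle-(c_k-\rho_k)\|z\|-p(z)$$

over the compact set $Z$. This function dominates $\Lambda_z(\bar y,c_k+\theta d_k)$. So its maximum is at least $\eta_k$, and $z_k\neq0$.

Put $y_k:=y_{k+1}+\rho_k\hat z_k$, so that $\|y_k-\bar y\|\le\theta d_k$. The function above also dominates $\Lambda_z(y_k,c_k)$, with equality at $z=z_k$. Hence $z_k\in P(y_k,c_k)$ and $u(y_k,c_k)\ge\eta_k$. Moreover, (12) holds with $s_k=\rho_k/\|z_k\|$.

For each $n$, start from $y^n_n:=\bar y$ and go backwards, obtaining $(y_k^n,z_k^n)$ for $k<n$. Along a diagonal subsequence, $z_k^n\to z_k$ for each $k$. The limit is nonzero, because $\langle y_k^n,z_k^n\rangle-p(z_k^n)\ge\eta_k$ and $p$ is lower semicontinuous with $p(0)=0$. Since $\sum_j\rho_j<\infty$,

$$y_k^n=\bar y+\sum_{j=k}^{n-1}\rho_j\hat z_j^n\longrightarrow y_k:=\bar y+\sum_{j\ge k}\rho_j\hat z_j .$$

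The graph of $P$ is closed, so $z_k\in P(y_k,c_k)$. Also $u(y_k,c_k)\ge\eta_k$. This is the required run. □

We say that DSG uses *short Polyak-type steps* if

$$s_k=\gamma_k\frac{M-q(y_k,c_k)}{\|z_k\|^2},\qquad 0<\gamma_-\le\gamma_k\le\gamma_+<\frac1{2+\alpha}. \tag{14}$$

Gasimov's rule [14] with constant deflection corresponds to $\gamma_k=1/5$ and $\alpha<1$.

**Theorem 5.3:** *Consider the runs of DSG that satisfy (14) and start outside $D_*$.*

*(a) Each run is infinite and converges to a point $(\bar y,E(\bar y))$ with $\|\bar y-y_0\|\le(E(y_0)-c_0)/\alpha$.*

*(b) Let $\gamma_-<\gamma_+$. Then all runs have primal convergence if and only if $N=\emptyset$. For a regular problem, this holds if and only if there is a strict Lagrange multiplier.*

*(c) Let $\gamma_-\le\gamma_+$, and suppose that the problem is regular and has no Lagrange multiplier. Then there is an unbounded open set of starting points $(y_0,c_0)$ from which no run has a feasible weak accumulation point.*

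**Proof:** (a) If $u_k>0$, then $z_k\ne0$ and

$$u_{k+1}\ge\Lambda_{z_k}(y_{k+1},c_{k+1})=\big(1-(2+\alpha)\gamma_k\big)u_k>0 .$$

So the run is infinite, and

$$c_k<E(y_k)\le E(y_0)+\theta(c_k-c_0).$$

Thus $c_k-c_0\le(E(y_0)-c_0)/(1-\theta)$. By (12), the dual sequence converges and satisfies the stated bound, since $\theta/(1-\theta)=1/\alpha$.

Moreover, $s_k\|z_k\|\to0$ and $Z$ is bounded, so $u_k\le s_k\|z_k\|^2/\gamma_-\to0$. The limit therefore lies in $D_*$. As $c_k<E(y_k)$ for all $k$, it lies on the graph of $E$.

(b) If $N=\emptyset$, apply (a) and Lemma 5.1.

Suppose that $N\neq\emptyset$. By Theorem 3.3 and (6), there is $\bar y\in N$ with $\bar c:=E(\bar y)>0$ and $\partial E(\bar y)=\{e\}$, where $\|e\|=1$. By (4), $P(\bar y,\bar c)\subset\mathbb R_+e$. Let $\bar z$ be the longest element of this compact set.

Choose $\gamma\in(\gamma_-,\gamma_+)$ and put $\kappa:=1-(2+\alpha)\gamma\in(0,1)$. Take the run of Theorem 5.2 with $d_k=\bar c-c_k=\kappa^k\bar c$. By Lemma 5.1, it lacks primal convergence and $\inf_k\|z_k\|>0$.

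The accumulation points of $\{z_k\}$ lie in $P(\bar y,\bar c)$. Hence $\hat z_k\to e$ and $\limsup\|z_k\|\le\|\bar z\|$. It follows from (12) that $y_k-\bar y=\theta d_k(e+o(1))$. Now (13) gives

$$\frac{u_k}{d_k\|z_k\|}\to1+\theta .$$

Since $s_k\|z_k\|=\theta(1-\kappa)d_k$, we obtain

$$\frac{s_k\|z_k\|^2}{u_k}\longrightarrow\frac{\theta(1-\kappa)}{1+\theta}=\gamma .$$

After finitely many terms are discarded, the run satisfies (14). This proves the equivalence. The statement on regular problems follows from Theorem 3.5(b).

(c) Here $E>0$ everywhere, and the interior of $N$ is unbounded by Theorem 3.5(b). So the open set

$$\{(y_0,c_0):\ c_0>0,\ \ 0<E(y_0)-c_0<\alpha\operatorname{dist}(y_0,H\setminus N)\}$$

is unbounded. By (a), every run starting in it has $\bar y\in N$. Lemma 5.1 completes the proof. □

## 6. Final Remarks

The criterion of [6] locates the failure of primal convergence at kinks of the dual function. We have shown that, for the convex augmenting functions of Theorem 4.3, the topology of the kinks above each suboptimal level is fixed by the ordinary Lagrangian. For the sharp Lagrangian and a regular problem, the non-exact multipliers are given by (7), and they are absent only when augmentation was unnecessary. Theorem 5.3 concerns steps that never reach $D_*$. It does not conflict with the primal convergence proved in [5, 8] for other step sizes.

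Three restrictions remain. Theorem 3.3 is proved for the Hilbert norm, and its description of all failure sets requires a constraint map with compact range. For convex augmenting functions with kinks away from the origin, such as the $\ell_1$ norm, we obtain cohomology but not homotopy. Finally, we have not treated dualizing parameterizations whose perturbation function has unbounded domain.
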